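\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{hyperref}

\newcommand{\abs}[1]{|#1|}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Square Root Is The Threshold Of Tractable Nonlinear Regression Under L2 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which nonlinear transforms $g$ allow efficient least squares learning of the model $g(\bs{w}^T\bs{x})$ from arbitrary data with bounded targets. A transform of square root growth is known to give a convex objective. We prove that nothing slower is tractable, by any method and with predictors of any form. If $g$ has a continuous positive derivative, a constant multiple of the optimal loss is attainable in polynomial time if and only if $\liminf_{\abs{z}\to\infty}g(z)^2/\abs{z}>0$. For growth $\abs{z}^\beta$ with $\beta<1/2$, even an almost polynomial factor is out of reach. The lower bounds rest on standard assumptions about noisy parities, and they are unconditional for statistical query algorithms. The main tool is that the parity of $K$ bits has an $L^p$ approximation of degree $K^{1-\Omega(1)}$ for every $p<1$, although $p=1$ requires degree $K$.
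\end{abstract}

\section{Introduction}

A basic way to make a regression model nonlinear is to pass a linear score $\bs{w}^T\bs{x}$ through a fixed transform $g$. Generalized linear models and the units of a neural network have this form \cite{mccullagh,bates}. Many of the transforms in use compress large scores. Some of them level off, like the sigmoid. Others keep growing slowly, like roots, logarithms and the inverse hyperbolic sine. Under the square (L2) loss, such compression limits the influence of examples whose scores are badly wrong.

The nonlinearity also makes training harder. The L2 loss of one unit can have exponentially many local minima \cite{auer}, and its minimization is NP-hard for the sigmoid and the rectified linear unit (ReLU) \cite{sima,gkmr}. Efficient methods exist when the model is well specified \cite{kakade} or the features are well distributed \cite{dgkks,wang}. For arbitrary data, the optimal loss can be approximated within a constant factor when the slope of $g$ stays between two positive constants \cite{frei,gollakota}. For a compressive transform, that factor grows without bound with the size of the weights.

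Gokcesu and Gokcesu \cite{source} showed that compression can nevertheless be compatible with convexity. For targets in $[-Y,Y]$ and $\alpha>0$, the transform
\begin{align}
	g(z)=Y\sign(z)\left((1+\alpha\abs{z})^{\beta}-1\right)\label{eq:power}
\end{align}
with $\beta=1/2$ has a convex L2 loss. They proposed it as a step toward nonlinear systems that are easy to train. This raises the question of how far one can go: which transforms can be trained efficiently at all?

It is easy to see that convexity requires at least square root growth. However, an algorithm need not minimize the given objective. It may use a surrogate loss, a kernel or a large network, and return a predictor from outside the model. Such algorithms are called improper, and the NP-hardness of finding good weights does not limit them. Lower bounds for improper algorithms are known when the optimal loss must be matched up to a small additive error \cite{gkk,dkpz}, but these allow constant factors. Constant factors were excluded by Daniely \cite{daniely} for halfspaces, and by Diakonikolas, Kane, Manurangsi and Ren \cite{dkmr} for transforms that level off on one side, such as the ReLU and the sigmoid. These two works are the closest to ours. In both, an enormous error in the score can be made at a bounded cost. To our knowledge, transforms that grow like $\abs{z}^\beta$ with $0<\beta<1/2$ were not covered by any such result.

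We show that the square root is the exact threshold. An increasing transform with a continuous positive derivative admits an efficient constant factor learner if and only if it grows at least like $\sqrt{\abs{z}}$ in both directions (Theorem \ref{thm:main}). Even growth $\sqrt{\abs{z}/\log\log\abs{z}}$ is too slow. In the family \eqref{eq:power} with $d$ features, the factor $1$ is attainable for $1/2\leq\beta\leq1$, while for $0<\beta<1/2$ the factor $2^{(\log d)^{1-\nu}}$ is unattainable for every $\nu>0$. The same proof shows that $\ell_p$ regression with $p<1$ is hard for improper algorithms, and that no efficient classifier can compete with a margin loss that grows more slowly than the hinge loss. Optimality results for the hinge loss, of a different and quantitative kind, were known within convex surrogate and kernel methods \cite{bendavid,dls}. Our lower bounds assume that noisy parities are hard to detect, except for statistical query algorithms, where they need no assumption.

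As in \cite{daniely,dkmr}, we approximate a parity by a polynomial of much lower degree, which is a linear function of its monomials. The classical polynomials for this task \cite{abfr,alman} are correct on most inputs, but can be enormous on the others. Our main contribution is a polynomial whose errors are small on average under a prescribed sublinear loss. We obtain it by repeatedly halving the degree with linear codes. The underlying fact, that a tall and narrow kernel is negligible in $L^p$ for $p<1$ although its mean is one, is familiar from harmonic analysis \cite{deleeuw,shapiro}.

After the preliminaries, we give the short positive result. We then construct the polynomials, and finally derive the lower bounds and the threshold.

\section{Preliminaries}

Fix $Y>0$. Throughout, the transform $g:\mathbb{R}\to\mathbb{R}$ is continuous and nondecreasing, and takes at least two values in $[-Y,Y]$. Examples $(\bs{x},y)$ are drawn independently from an arbitrary distribution on $[-1,1]^d\times[-Y,Y]$. For a predictor $h$ and a weight bound $R\geq1$, let
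\begin{align}
	L(h)&=\E(h(\bs{x})-y)^2,\\
	\OPT_R&=\min_{\|\bs{w}\|_1\leq R}\E(g(\bs{w}^T\bs{x})-y)^2.
\end{align}
Logarithms are to base two.

\begin{definition}\label{def:learner}
	A learner with factor $A$ receives $d$, $R$, $\epsilon>0$ and examples. For every distribution, it returns with probability at least $3/4$ a predictor $h$, of any form, such that
	\begin{align*}
		L(h)\leq A\cdot\OPT_R+\epsilon.
	\end{align*}
	Its running time includes the time to evaluate $h$. It is efficient if this time is polynomial in $d$, $R$ and $1/\epsilon$. A constant factor is one that depends only on $g$ and $Y$.
\end{definition}

We ignore rounding and count an evaluation of $g$ or its inverse as one step. The hard instances below have only $\pm1$ features and two fixed target values.

\begin{definition}
	The growth constant of $g$ is
	\begin{align*}
		\gamma(g)=\liminf_{\abs{z}\to\infty}\frac{g(z)^2}{\abs{z}}\in[0,\infty].
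	\end{align*}
\end{definition}

This constant is related to convexity as follows.

\begin{proposition}
	If $(g(z)-y)^2$ is convex in $z$ for all $\abs{y}\leq Y$, then $\gamma(g)>0$.
	\begin{proof}
		Choose $z_1<z_2<z_3$ with $-Y\leq g(z_1)<g(z_2)<g(z_3)\leq Y$. The convex function $(g(z)-g(z_2))^2$ vanishes at $z_2$ and is positive at $z_1$ and $z_3$. It therefore grows at least linearly in both directions.
	\end{proof}
\end{proposition}

We will use the standard guarantee for projected stochastic gradient descent (SGD) with averaging \cite{nemirovski}. If the loss of each example is convex and $\Lambda$-Lipschitz in the Euclidean norm on $\{\|\bs{w}\|_1\leq R\}$, then $M$ steps give a point of this ball whose expected loss exceeds the minimum over the ball by $O(\Lambda R/\sqrt{M})$.

\section{Convex Training for Square Root Growth}

The condition $\gamma(g)>0$ does not make the L2 loss convex. Under a mild regularity condition, it does provide a convex substitute.

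\begin{assumption}\label{ass:reg}
	On each bounded interval, the difference quotients of $g$ lie between two positive constants, which may depend on the interval.
\end{assumption}

This holds whenever $g'$ is continuous and positive, which is the setting of \cite{source}. It also holds for the leaky ReLU.

Let $\bar g$ be $g$ clipped to $[-Y,Y]$. Let $H$ be the Huber loss \cite{huber}, i.e., $H(u)=u^2$ for $\abs{u}\leq1$ and $H(u)=2\abs{u}-1$ otherwise.

\begin{proposition}\label{prop:easy}
	If Assumption \ref{ass:reg} holds and $\gamma(g)>0$, there is an efficient learner with a constant factor.
	\begin{proof}
		The hypotheses make $g$ a bijection of $\mathbb{R}$. We claim that there are $a,b>0$ such that, for all $z$ and all $\abs{y}\leq Y$,
		\begin{align}
			a(\bar g(z)-y)^2\leq H(z-g^{-1}(y))\leq b(g(z)-y)^2.\label{eq:huber}
		\end{align}
		Put $u=z-g^{-1}(y)$. Since $\bar g$ is bounded and globally Lipschitz, $(\bar g(z)-y)^2$ is at most a constant times $\min(u^2,1)\leq H(u)$. This is the first inequality.

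		For the second, choose $B$ and $\gamma_0>0$ such that $\abs{g(z)}\geq2Y$ and $g(z)^2\geq\gamma_0\abs{z}$ whenever $\abs{z}\geq B$. In particular, $\abs{g^{-1}(y)}\leq B$. For $\abs{z}\geq B$, we have $H(u)\leq4\abs{z}$ and $(g(z)-y)^2\geq\gamma_0\abs{z}/4$. For $\abs{z}\leq B$, we use $H(u)\leq u^2$ and Assumption \ref{ass:reg}.

		Now run SGD on $H(\bs{w}^T\bs{x}-g^{-1}(y))$, which is convex and $2\sqrt{d}$-Lipschitz in $\bs{w}$, and return $h(\bs{x})=\bar g(\bs{w}^T\bs{x})$. By \eqref{eq:huber}, polynomially many steps give
		\begin{align}
			\E L(h)\leq(b/a)\OPT_R+\epsilon/4.
		\end{align}
		Markov's inequality yields the factor $4b/a$.
	\end{proof}
\end{proposition}

\section{Low Degree Polynomials for Sublinear Loss}

For $\bs{\xi}\in\{\pm1\}^n$ and $S\subseteq\{1,\dots,n\}$, let $\chi_S(\bs{\xi})=\prod_{i\in S}\xi_i$. We call $\pm\chi_S$ a signed monomial of degree $\abs{S}$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. In this section, $\bs{\xi}$ is uniform, and inequalities between polynomials hold at every point of the cube.

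\begin{definition}
	A function $\psi:[0,\infty)\to[0,\infty)$ is sublinear if it is nondecreasing, $\psi(0)=0$ and $\liminf_{u\to\infty}\psi(u)/u=0$. It need not be continuous.
\end{definition}

We want a polynomial $P\leq\chi_S$ of degree much smaller than $\abs{S}$ for which $\E\psi(\chi_S-P)$ is small. We keep the error on one side because $g$ may grow slowly in one direction only.

\begin{remark}
	No such polynomial exists for $\psi(u)=u$. If $\deg P<\abs{S}$, orthogonality gives
	\begin{align*}
		\E\abs{\chi_S-P}\geq\E[\chi_S(\chi_S-P)]=1.
	\end{align*}
\end{remark}

The following step nearly halves the degree at the cost of a rare error.

\begin{lemma}\label{lem:half}
	Let $P$ be a sum of at most $N$ signed monomials, with repetitions allowed, each of degree at most $m$. For every integer $k\geq1$, there is a sum $P'$ of at most $2^{k+1}N$ signed monomials, each of degree at most $m/2+\sqrt{mk}$, such that
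	\begin{align}
		0\leq P-P'&\leq2^{k+1}N,\label{eq:size}\\
		\Pr[P\neq P']&\leq2^{-k}N,\label{eq:prob}\\
		\E(P-P')^p&\leq2^{1-(1-p)k}N,&&0<p<1.\label{eq:mom}
	\end{align}
	\begin{proof}
		We treat each summand $s\chi_T$ separately, where $s=\pm1$. Let $\ell=\abs{T}\leq m$. If $\ell\leq4k$, then $\ell\leq\ell/2+\sqrt{\ell k}$, and we keep the summand.

		Suppose $\ell>4k$. View the subsets of $T$ as a vector space over $\mathbb{F}_2$, and draw $k$ of them independently and uniformly. Each nontrivial linear combination $J$ of these is uniform, so Hoeffding's inequality shows that
		\begin{align}
			\big|\abs{J}-\ell/2\big|\leq\sqrt{\ell k}\label{eq:balanced}
		\end{align}
		fails with probability at most $2e^{-2k}$. Since $2^{k+1}e^{-2k}<1$, some choice satisfies \eqref{eq:balanced} for all nontrivial combinations. None of them is empty, because $\ell/2>\sqrt{\ell k}$. The span $V$ of this choice therefore has dimension $k$.

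		Let $D=\sum_{J\in V}\chi_J$. This is the product of $1+\chi_J$ over a basis of $V$. Hence, $D=2^k$ with probability $2^{-k}$, and $D=0$ otherwise. We replace $s\chi_T$ by
		\begin{align}
			s\chi_T-(1+s\chi_T)D=-\sum_{J\in V}\chi_J-s\sum_{\substack{J\in V\\J\neq\emptyset}}\chi_{T\setminus J}.\label{eq:identity}
		\end{align}
		The identity holds because the term $J=\emptyset$ of $s\chi_TD$ cancels $s\chi_T$. The right side has fewer than $2^{k+1}$ signed monomials. By \eqref{eq:balanced}, each has degree at most $\ell/2+\sqrt{\ell k}$.

		The subtracted quantity $(1+s\chi_T)D$ is either $0$ or $2^{k+1}$, and it is nonzero with probability at most $2^{-k}$. Summing over the summands of $P$ gives \eqref{eq:size} and \eqref{eq:prob}. It also gives \eqref{eq:mom}, since $(u+v)^p\leq u^p+v^p$ for $u,v\geq0$.
	\end{proof}
\end{lemma}

We now iterate. Let $\abs{S}\leq K$, $P_0=\chi_S$ and $N_0=1$. Given positive integers $k_1,\dots,k_t$, obtain $P_j$ from $P_{j-1}$ by Lemma \ref{lem:half} with $k=k_j$ and $N=N_{j-1}$, and set
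\begin{align}
	N_j=2^{k_j+1}N_{j-1}.
\end{align}
Then $P_t$ is integer valued, $P_t\leq\chi_S$ and $\|P_t\|_1\leq N_t$.

The degrees are bounded by $m_0=K$ and $m_j=m_{j-1}/2+\sqrt{m_{j-1}k_j}$, which satisfy
\begin{align}
	\sqrt{m_j}\leq\frac{\sqrt{m_{j-1}}+\sqrt{k_j}}{\sqrt2}.
\end{align}
Since $k_j\leq\log N_t$, summing a geometric series gives $\sqrt{m_t}\leq\sqrt{2^{-t}K}+(1+\sqrt2)\sqrt{\log N_t}$. Consequently,
\begin{align}
	\deg P_t\leq2^{1-t}K+12\log N_t.\label{eq:degree}
\end{align}
It remains to make the errors of each round rare enough to pay for the monomials created before it.

\begin{lemma}\label{lem:general}
	Let $\psi$ be sublinear and $\eta,\delta>0$. There is $C_0=C_0(\psi,\eta,\delta)$ such that, for all $K$ and $\abs{S}\leq K$, some polynomial $P\leq\chi_S$ satisfies $\E\psi(\chi_S-P)\leq\eta$ and
	\begin{align*}
		\deg P\leq\delta K+C_0,&&\|P\|_1\leq C_0.
	\end{align*}
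	\begin{proof}
		Fix $t\geq1$ with $2^{1-t}\leq\delta$. At a point where $P_t\neq\chi_S$, let $j$ be the last round in which the value changed. By \eqref{eq:size}, the error there is at most $N_1+\dots+N_j\leq2N_j$. By \eqref{eq:prob}, round $j$ changes the value with probability at most $2^{-k_j}N_{j-1}=2N_{j-1}^2/N_j$. Thus,
		\begin{align}
			\E\psi(\chi_S-P_t)\leq\sum_{j=1}^t4N_{j-1}^2\frac{\psi(2N_j)}{2N_j}.\label{eq:sum}
		\end{align}
		If $2^i\leq u<2^{i+1}$, then $\psi(2^i)/2^i\leq2\psi(u)/u$. Hence, $\liminf_{i\to\infty}\psi(2^i)/2^i=0$. Once $N_{j-1}$ is fixed, $2N_j$ can be any sufficiently large power of two. We can therefore choose $k_1,\dots,k_t$ in order so that each term of \eqref{eq:sum} is at most $\eta/t$. These choices do not depend on $K$ or $S$, and \eqref{eq:degree} gives the degree bound.
	\end{proof}
\end{lemma}

For powers, the degree drops polynomially, even when the error is very small.

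\begin{lemma}\label{lem:power}
	Let $0<p<1$, and define
	\begin{align*}
		\Gamma=\frac{2-p}{1-p},&&\tau=\frac{1}{\log(2\Gamma)}.
	\end{align*}
	For $1\leq\lambda\leq K$ and $\abs{S}\leq K$, there is an integer valued polynomial $P\leq\chi_S$ with $\E(\chi_S-P)^p\leq2^{-\lambda}$, $\deg P\leq r$ and $\|P\|_1\leq2^r$, where
	\begin{align*}
		r=C_pK^{1-\tau}\lambda^{\tau}
	\end{align*}
	and $C_p$ depends only on $p$.
	\begin{proof}
		Choose
		\begin{align}
			k_j=\left\lceil\frac{\log N_{j-1}+\lambda+j+1}{1-p}\right\rceil.
		\end{align}
		By \eqref{eq:mom}, $\E(P_{j-1}-P_j)^p\leq2^{-\lambda-j}$. Subadditivity then gives $\E(\chi_S-P_t)^p\leq2^{-\lambda}$ for every $t$. Moreover,
		\begin{align}
			\log N_j\leq\Gamma\log N_{j-1}+\frac{\lambda+j+1}{1-p}+2.
		\end{align}
		Since $\Gamma>2$, it follows that $\log N_t=O(\lambda\Gamma^t)$, with a constant that depends only on $p$. Take $t=\lfloor\tau\log(K/\lambda)\rfloor$. Then $(2\Gamma)^t\leq K/\lambda$, so
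		\begin{align}
			\lambda\Gamma^t\leq2^{-t}K\leq2K^{1-\tau}\lambda^\tau.
		\end{align}
		The claim follows from \eqref{eq:degree} and $\|P_t\|_1\leq N_t$.
	\end{proof}
\end{lemma}

\begin{remark}
	As $p\to0$, we have $\tau\to1/2$. This matches the classical degree $O(\sqrt{K\lambda})$ for computing a parity on all but a $2^{-\lambda}$ fraction of the inputs, with no control on the size of the errors \cite{abfr,alman}.
\end{remark}

\section{Hardness Below Square Root Growth}

In the noisy parity problem with parameters $(n,K)$, we observe independent samples $(\bs{\xi},b)$ with $\bs{\xi}$ uniform on $\{\pm1\}^n$. We must distinguish, with probability at least $2/3$, between two cases.
\begin{itemize}
	\item Null: $b$ is a uniform sign, independent of $\bs{\xi}$.
	\item Planted: $b=\theta\chi_S(\bs{\xi})$ for a fixed unknown $S$ with $\abs{S}\leq K$. The independent noise $\theta$ is $-1$ with probability $1/4$ and $1$ otherwise.
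\end{itemize}
We use the decision forms of two standard assumptions, one for sparse parities and one for unrestricted parities; see \cite{bfkl,gkk}.

\begin{assumption}\label{ass:sparse}
	There is $c>0$ such that, for infinitely many fixed $K$, no randomized algorithm solves the problem $(n,K)$ in time $O(n^{cK})$.
\end{assumption}

\begin{assumption}\label{ass:dense}
	For every $c>0$, no randomized algorithm solves the problem $(n,n)$ in time $2^{O(n^{1-c})}$.
\end{assumption}

To our knowledge, the best algorithms take time $n^{\Theta(K)}$ \cite{valiant} and $2^{\Theta(n/\log n)}$ \cite{bkw}, respectively.

We turn parity samples into examples as follows. Bundling several samples to reduce the noise is an idea from \cite{daniely}. Fix $q\in\mathbb{N}$ and $r\geq1$. Take $q$ fresh samples $(\bs{\xi}_i,b_i)$ and an independent uniform sign $\sigma$, and let
\begin{align}
	\bs{\zeta}_i=(\bs{\xi}_i,\sigma b_i)\in\{\pm1\}^{n+1},&&1\leq i\leq q.
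\end{align}
The feature vector $\bs{x}$ lists, for each $i$ separately, all monomials of degree at most $r$ in $\bs{\zeta}_i$, including the constant one. Its dimension satisfies
\begin{align}
	d\leq q(n+2)^r.\label{eq:dim}
\end{align}
In the null case, $\sigma$ is independent of $\bs{x}$. In the planted case, a linear score nearly reproduces $\sigma$, as we show next. Write $\chi=\chi_{S\cup\{n+1\}}$.

\begin{lemma}\label{lem:planted}
	Let $\omega,\psi$ be nonnegative functions, and let the loss $l(u,\sigma)\geq0$ satisfy
	\begin{align}
		l(u,\sigma)&\leq\omega(\abs{u-\sigma}),&&\abs{u}\leq2,\label{eq:near}\\
		l(u,\sigma)&\leq\psi(e),&&e>0,\ -2-2e\leq u\leq2.\label{eq:far}
	\end{align}
	Let $P\leq\chi$ have degree at most $r$. In the planted case, there is $\bs{v}$ with $\|\bs{v}\|_1\leq2\|P\|_1$ such that
	\begin{align*}
		\E\,l(\bs{v}^T\bs{x},\sigma)\leq\E\,\omega(\abs{U-1})+q\,\E\psi(\chi-P),
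	\end{align*}
	where $U$ is a random variable with $\abs{U}\leq2$ and $\E(U-1)^2=3/q$.
	\begin{proof}
		Define $\bs{v}$ and $U$ by
		\begin{align}
			\bs{v}^T\bs{x}=\frac2q\sum_{i=1}^qP(\bs{\zeta}_i),&&U=\frac2q\sum_{i=1}^q\theta_i.
		\end{align}
		The claims on $U$ hold because each $\theta_i$ has mean $1/2$ and variance $3/4$. Let $e_i=(\chi-P)(\bs{\zeta}_i)\geq0$. Since $\chi(\bs{\zeta}_i)=\sigma\theta_i$,
		\begin{align}
			\bs{v}^T\bs{x}=\sigma U-\frac2q\sum_{i=1}^qe_i.
		\end{align}
		If all $e_i$ vanish, \eqref{eq:near} bounds the loss by $\omega(\abs{U-1})$. Otherwise, \eqref{eq:far} bounds it by $\psi(\max_ie_i)\leq\sum_i\psi(e_i)$. Each $\bs{\zeta}_i$ is uniform on $\{\pm1\}^{n+1}$, because $\sigma$ is uniform. Taking expectations finishes the proof.
	\end{proof}
\end{lemma}

We apply this to the L2 loss. Suppose $\gamma(g)=0$. Replacing $(g(z),\bs{w},y)$ by $(-g(-z),-\bs{w},-y)$ if necessary, we may assume that the slow growth occurs as $z\to-\infty$.

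A monotone function is differentiable almost everywhere. By continuity, we can thus choose points of differentiability $z_-<z_+$ with $-Y\leq g(z_-)<g(z_+)\leq Y$. Write $z_\pm=z_0\pm\rho$, and let
\begin{align}
	G(u)=g(z_0+\rho u),&&\Delta=\frac{G(1)-G(-1)}{2}>0.
\end{align}
We give the example $\bs{x}$ the target $y=G(\sigma)$.

The loss $l(u,\sigma)=(G(u)-G(\sigma))^2$ satisfies \eqref{eq:near} with $\omega(u)=C_gu^2$ for some constant $C_g$, since $G$ is bounded on $[-2,2]$ and differentiable at $\pm1$. By monotonicity, it satisfies \eqref{eq:far} with
\begin{align}
	\psi(e)=\big(G(2)-G(-2-2e)\big)^2,&&e>0.\label{eq:psi}
\end{align}
With $\psi(0)=0$, this function is sublinear. This is the only place where $\gamma(g)=0$ is used.

The score $z_0+\rho\bs{v}^T\bs{x}$ is linear in $\bs{x}$, because $\bs{x}$ has a constant coordinate. In the planted case, Lemma \ref{lem:planted} therefore gives
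\begin{align}
	\OPT_R\leq\frac{3C_g}{q}+q\,\E\psi(\chi-P)\label{eq:opt}
\end{align}
whenever $R\geq\abs{z_0}+2\rho\|P\|_1$.

\begin{lemma}\label{lem:test}
	Suppose $q,r,R$ are such that $A\cdot\OPT_R\leq\Delta^2/8$ in every planted case. If a learner with factor $A$ runs in time $T$ on the inputs $d$, $R$ and $\epsilon=\Delta^2/8$, the problem $(n,K)$ can be solved in time $T\cdot\mathrm{poly}(n,d)$.
	\begin{proof}
		Run the learner on the examples $(\bs{x},G(\sigma))$, which are generated without knowledge of $S$ or $P$. Clip its predictor to $[G(-1),G(1)]$. Clipping cannot increase the loss, and it bounds the loss of each example by $4\Delta^2$.

		In the planted case, $L(h)\leq\Delta^2/4$ with probability at least $3/4$. In the null case, every predictor has $L(h)\geq\Delta^2$. A constant number of fresh examples estimates $L(h)$ within $\Delta^2/4$ with probability $0.99$, which separates the two cases.
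	\end{proof}
\end{lemma}

\begin{theorem}\label{thm:hard}
	Let $\gamma(g)=0$. Under Assumption \ref{ass:sparse}, there is no efficient learner with a constant factor.
	\begin{proof}
		Suppose an efficient learner has the constant factor $A\geq1$. Fix
		\begin{align}
			q\geq\frac{48AC_g}{\Delta^2},&&\eta=\frac{\Delta^2}{16Aq}.
		\end{align}
		For a constant $\delta>0$, apply Lemma \ref{lem:general} to $\chi$ with the function \eqref{eq:psi}. Take $r=\delta(K+1)+C_0$ and $R=1+\abs{z_0}+2\rho C_0$. By \eqref{eq:opt}, the hypothesis of Lemma \ref{lem:test} holds.

		Since $q$, $R$ and $\epsilon$ are constants, \eqref{eq:dim} shows that the problem $(n,K)$ is solved in time $O(n^{C_1(r+1)})$, where $C_1$ depends only on the learner. Choose $\delta=c/(2C_1)$. Then $C_1(r+1)\leq cK$ for all sufficiently large $K$, which contradicts Assumption \ref{ass:sparse}.
	\end{proof}
\end{theorem}

A polynomial shortfall in growth gives a much larger gap.

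\begin{theorem}\label{thm:power}
	Suppose $g(z)^2=O(\abs{z}^p)$ as $z\to-\infty$ or as $z\to\infty$, where $0<p<1$. Let $\tau$ be as in Lemma \ref{lem:power}, and let $0<\nu<1$. Under Assumption \ref{ass:dense}, no learner has the factor
	\begin{align*}
		A=2^{(\log d)^{1-\nu}},
	\end{align*}
	even if it may run in time $2^{O((\log(dR/\epsilon))^{1+\nu\tau})}$.
	\begin{proof}
		As above, we may assume that the bound holds as $z\to-\infty$. Let $\lambda=2\lceil n^{1-\nu}\rceil$ and $q=2^{\lambda/2}$. For large $n$, apply Lemma \ref{lem:power} to $\chi$, with $n+1$ in place of $K$. We get $r=O(n^{1-\nu\tau})$, and we take $R=1+\abs{z_0}+2^{r+1}\rho$.

		The function \eqref{eq:psi} satisfies $\psi(e)=O(e^p)$ on the nonnegative integers, where $\chi-P$ takes its values. Thus, \eqref{eq:opt} gives $\OPT_R=O(2^{-\lambda/2})$ in every planted case. By \eqref{eq:dim},
		\begin{align}
			\log(dR)=O(n^{1-\nu\tau}\log n)=o(n).
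		\end{align}
		Hence, $\log A=o(\lambda)$ and $A\cdot\OPT_R\to0$. Lemma \ref{lem:test} now solves the problem $(n,n)$ in time
		\begin{align}
			2^{O\left(n^{1-\nu^2\tau^2}\log^2n\right)},
		\end{align}
		which contradicts Assumption \ref{ass:dense}.
	\end{proof}
\end{theorem}

\begin{remark}
	Neither theorem uses Assumption \ref{ass:reg}, so both include the ReLU and the sigmoid. They also apply to learners that compete with any larger model containing the units $g(\bs{w}^T\bs{x})$, since such a learner satisfies Definition \ref{def:learner}.
\end{remark}

A statistical query learner \cite{kearns} does not see examples. It asks for the means of functions $f(\bs{x},y)\in[-1,1]$ and receives them up to a tolerance. With time $T$, it may ask $T$ queries, each of tolerance at least $1/T$. The usual counting argument \cite{kearns,blum} removes the assumptions for such learners.

\begin{proposition}\label{prop:sq}
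	For statistical query learners, Theorems \ref{thm:hard} and \ref{thm:power} hold without Assumptions \ref{ass:sparse} and \ref{ass:dense}.
	\begin{proof}
		Let $\bs{x}$ list the monomials of degree at most $r$ in a uniform $\bs{\xi}\in\{\pm1\}^n$. Let $\sigma=\chi_S(\bs{\xi})$ and $y=G(\sigma)$, where $S$ is any of the $2^n$ subsets. For $P\leq\chi_S$ of degree at most $r$, the score $z_0+\rho P(\bs{\xi})$ has loss at most $\E\psi(\chi_S-P)$.

		For Theorem \ref{thm:hard}, use Lemma \ref{lem:general} with $K=n$ and $\eta=\Delta^2/(8A)$. For large $n$, we may take $r=2\delta n$ and a constant $R$. Then $\log d=O(\delta\log(1/\delta)n)$, so a small enough $\delta$ gives $T\leq2^{n/4}$. For Theorem \ref{thm:power}, use the same $\lambda$ as in its proof, which gives $T=2^{o(n)}$. In both cases, the learner must reach $L(h)\leq\Delta^2/4$ for every $S$ when $\epsilon=\Delta^2/8$.

		Each query can be written as $f_0(\bs{\xi})+\sigma f_1(\bs{\xi})$ with $\abs{f_1}\leq1$. By Parseval's identity, $\E f_0$ is a valid answer for all but at most $T^2$ sets $S$. Give this answer whenever it is valid. For fixed random bits, the learner then returns the same $h$ for all but at most $T^3$ sets.

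		Rescale $h$ to $\tilde h$ by the affine map that sends $G(\pm1)$ to $\pm1$. Success means $\E(\tilde h-\chi_S)^2\leq1/4$. This holds for at most one $S$, since distinct parities are at $L^2$ distance $\sqrt2$. The success probability, averaged over $S$, is therefore at most $(T^3+1)2^{-n}$, which tends to zero.
	\end{proof}
\end{proposition}

The same examples apply when the slow growth is placed in the loss instead of the transform.

\begin{corollary}
	Let $\phi$ be sublinear, continuous at $0$ and positive on $(0,\infty)$, and let $y\in\{\pm1\}$. Under Assumption \ref{ass:sparse}, there is no constant $A$ for which an efficient algorithm guarantees, with probability $3/4$, either of
	\begin{align*}
		\E\phi(\abs{h(\bs{x})-y})&\leq A\min_{\|\bs{w}\|_1\leq R}\E\phi(\abs{\bs{w}^T\bs{x}-y})+\epsilon,\\
		\Pr[h(\bs{x})\neq y]&\leq A\min_{\|\bs{w}\|_1\leq R}\E\phi((1-y\bs{w}^T\bs{x})_+)+\epsilon.
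	\end{align*}
	For $\phi(u)=u^p$ with $0<p<1$, Assumption \ref{ass:dense} excludes $A=2^{(\log d)^{1-\nu}}$ for every $0<\nu<1$.
	\begin{proof}
		Use the examples $(\bs{x},\sigma)$. Since $(1-\sigma u)_+\leq\abs{u-\sigma}$, both minima are bounded by Lemma \ref{lem:planted} with $l(u,\sigma)=\phi(\abs{u-\sigma})$, $\omega=\phi$, and the sublinear function given by $\psi(e)=\phi(3+2e)$ for $e>0$. We have $\E\phi(\abs{U-1})\to0$ as $q\to\infty$. For $\phi(u)=u^p$, this term is at most $(3/q)^{p/2}$.

		Choosing the parameters as in Theorems \ref{thm:hard} and \ref{thm:power}, we can make the right sides smaller than any fixed positive constant in the planted case. Either guarantee then gives a classifier with error at most $1/4$. For the first, note that the sign of $h$ errs with probability at most $\E\phi(\abs{h(\bs{x})-y})/\phi(1)$. In the null case, every classifier has error at least $1/2$. Fresh examples distinguish the cases, within the same time bounds as before.
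	\end{proof}
\end{corollary}

For $\phi(u)=u$, both guarantees hold with $A=1$, by convex minimization of the absolute loss and the hinge loss. We can now state the threshold for the L2 loss.

\begin{theorem}\label{thm:main}
	Let $g$ satisfy Assumption \ref{ass:reg}. Under Assumption \ref{ass:sparse}, an efficient learner with a constant factor exists if and only if
	\begin{align*}
		\liminf_{\abs{z}\to\infty}\frac{\abs{g(z)}}{\sqrt{\abs{z}}}>0.
	\end{align*}
	For the transforms \eqref{eq:power}, an efficient learner with factor $1$ exists when $1/2\leq\beta\leq1$. Under Assumption \ref{ass:dense}, none with factor $2^{(\log d)^{1-\nu}}$ exists when $0<\beta<1/2$, for any $0<\nu<1$.
	\begin{proof}
		The equivalence is Proposition \ref{prop:easy} together with Theorem \ref{thm:hard}. The last claim is Theorem \ref{thm:power} with $p=2\beta$.

		Let $1/2\leq\beta\leq1$; the case $\beta=1/2$ is due to \cite{source}. For $z\geq0$ and $s=1+\alpha z$,
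		\begin{align}
			(g(z)-y)^2=Y^2s^{2\beta}-2Y(Y+y)s^\beta+(Y+y)^2.
		\end{align}
		This is convex, since $2\beta\geq1$, $\beta\leq1$ and $Y+y\geq0$. By odd symmetry, the loss is also convex for $z\leq0$. It is continuously differentiable at $0$, hence convex on $\mathbb{R}$. Its gradient in $\bs{w}$ is bounded by a polynomial in $d$ and $R$ on $\{\|\bs{w}\|_1\leq R\}$. SGD therefore reaches expected excess loss $\epsilon/4$ in polynomial time. The excess loss is nonnegative, so Markov's inequality gives the factor $1$.
	\end{proof}
\end{theorem}

\begin{remark}
	Theorem \ref{thm:main} decides when the best efficient factor is finite. We do not determine its value for a general nonconvex transform above the threshold.
\end{remark}

\end{document}
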